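\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{An exact form of the Subset Mangasarian-Fromovitz Condition for Lipschitzian optimization with application to bilevel programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
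K\"aming, Fischer and Zemkoho showed that the limit of an approximate Karush-Kuhn-Tucker (KKT) sequence of a Lipschitzian program is a KKT point if the constraints active along the sequence satisfy a Mangasarian-Fromovitz condition (subMFC). We replace this hypothesis by a finite test that is exact. Each subset of the constraints is assigned one direction, the normalized shortest convex combination of its subgradients. Without any qualification, the limit point satisfies a multiplier rule with at most $n$ limits of such directions, and the multipliers are bounded by the Lipschitz constant of the objective. Our Subset Direction Condition (subDC) asks that the limit directions of subsets with at most $\ell+1$ elements lie in the cone generated by the active subgradients at the limit point, where $\ell$ is the lineality dimension of that cone. We prove that subDC is necessary and sufficient for the constraint data of the sequence to yield a KKT point for every objective, and that $\ell+1$ is optimal. The same directions characterize the cone-continuity property. For cubic constraints along a ray, deciding subDC is coNP-complete, but takes polynomial time if $\ell$ is bounded. In a bilevel example, subDC holds along the solutions of the relaxed value function problems although subMFC, partial calmness and every constraint qualification fail.
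\end{abstract}

\section{Introduction}
This paper is concerned with the program
\begin{equation}
\min_x f(x)\quad\text{s.t.}\quad g(x)\le 0, \tag{P}\label{P}
\end{equation}
where $f:\R^n\to\R$ and $g:\R^n\to\R^q$ are locally Lipschitz continuous. An equation can be entered as a pair of inequalities. A local minimizer of \eqref{P} need not be a KKT point in the absence of a constraint qualification (CQ), and the standard CQs are unavailable for important classes such as bilevel programs \cite{YZ}.

The approximate KKT (AKKT) conditions, by contrast, hold at every local minimizer and describe the output of many algorithms \cite{AHM,Meh}. One then has to decide whether the limit of an AKKT sequence is a KKT point. One approach treats all sequences at once. The weakest CQ that does so is the cone-continuity property (CCP) \cite{AMRS16}, which Mehlitz \cite{Meh} extended to Lipschitzian data. Counterparts for sharper sequential conditions are given in \cite{AMRS18}. These properties are outer semicontinuity statements and quantify over all multiplier sequences, bounded or not.

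K\"aming, Fischer and Zemkoho \cite{KFZ} proposed to inspect a single sequence. Their \textit{Subset Mangasarian-Fromovitz Condition (subMFC)} imposes the Mangasarian-Fromovitz CQ (MFCQ) only on the constraints that are active along this sequence. Their main theorem \cite[Theorem~3.6]{KFZ} states that the limit is then a KKT point. K\"aming and Mehlitz \cite{KM} carried the idea over to disjunctive programs. The test subMFC is simple, but it is only sufficient. It forces the multipliers to be bounded, and it can fail along every sequence even though CCP, the local error bound condition and the Guignard CQ all hold \cite[Example~3.7 and Appendix~A]{KFZ}.

We give a test on a single sequence that is both finite and exact. For each subset $J$ of the active constraints, we normalize the shortest convex combination of their subgradients at the iterates and pass to a limit $w_J$. This direction remains informative when MFCQ for $J$ breaks down at the limit point $\bar x$. Let $K(\bar x)$ be the cone generated by the active subgradients at $\bar x$, and let $\ell$ be the dimension of the largest subspace it contains. The \textit{Subset Direction Condition (subDC)} requires $w_J\in K(\bar x)$ for $|J|\le\ell+1$. We obtain the following results.
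\begin{itemize}
\item No qualification is needed for a multiplier rule in terms of the $w_J$. At most $n$ of them occur, and the multipliers are bounded by the Lipschitz constant of $f$ (Theorem~\ref{thm:main}(a)).
\item SubDC implies that $\bar x$ is a KKT point, and no weaker condition on the constraint data of the sequence does so (Theorem~\ref{thm:main}(b)). The number $\ell+1$ cannot be lowered. Under subMFC there is nothing to check, so the theorem of \cite{KFZ} is a special case.
\item For continuously differentiable constraints, CCP is equivalent to a condition on finitely many explicit vector fields (Theorem~\ref{thm:ccp}). There is also an exact test for sequences with asymptotic complementarity (Theorem~\ref{thm:weights}).
\item For cubic constraints along a ray, subDC is decidable in polynomial time if $\ell$ is bounded. In general this problem is coNP-complete, and deciding CCP is coNP-hard (Theorem~\ref{thm:hard}).
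\end{itemize}

Several ingredients have predecessors. The use of linear objectives to show that a condition on limits of cones is necessary goes back to \cite{AMRS16}. The role of the lineality space in CQs was recognized in \cite{AHSS}, and continuity of conic hulls is studied in \cite{Orl}. Shortest convex combinations are the subject of \cite{Wol}. Their \textit{lengths} govern Hoffman constants \cite{PVZ} and the separation condition of \cite{Abb}, whereas we use their \textit{directions} as the lengths tend to zero. Lemma~\ref{lem:chain} adapts the dissection of a polytope by nearest points of nested faces that Rogers \cite{Rog} used for sphere packings. To our knowledge, the resulting generators of the limit cone, the bound $\ell+1$ and the consequences listed above are new.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} introduces subDC and proves the main theorem. Section~\ref{sec:comp} relates subDC to known conditions, and Section~\ref{sec:bilevel} applies it to the value function reformulation of bilevel programs. Section~\ref{sec:final} concludes. Two examples and the complexity proof are placed in the appendix.

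\section{Preliminaries}\label{sec:prelim}
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_1$ for the sum norm, $e_i$ for the unit vectors and $z_+$ for the componentwise positive part of $z$. The set of finite nonnegative combinations of elements of $A$ is $\cone A$, with $\cone\emptyset=\{0\}$. Convex cones contain the origin but need not be closed. Finitely generated cones are closed. For sets, $C^k\to C$ means that each point of $C$ is a limit of points $z^k\in C^k$, and that each limit of such points along a subsequence lies in $C$.

The Clarke subdifferential of a locally Lipschitz continuous function $\phi$ is denoted by $\partial\phi$. Its values are nonempty, convex and compact, they are bounded by any local Lipschitz constant of $\phi$, and its graph is closed \cite[Propositions~2.1.2 and~2.1.5]{Cla}.

For a feasible point $\bar x$ of \eqref{P}, let $I(\bar x)\coloneqq\{j\mid g_j(\bar x)=0\}$ and
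\[
K(x)\coloneqq\cone\bigcup_{j\in I(\bar x)}\partial g_j(x),\qquad
\ell\coloneqq\dim\bigl(K(\bar x)\cap(-K(\bar x))\bigr).
\]
As the subdifferentials are convex, $\bar x$ is a \textit{KKT point} if and only if $-t\in K(\bar x)$ for some $t\in\partial f(\bar x)$. We use the AKKT conditions of \cite[Definition~3.3]{KFZ} and record the subgradients that occur in them.

\begin{definition}\label{def:akkt}
An \textit{AKKT sequence} at $\bar x$ consists of $(x^k,\delta^k,\epsilon^k)\to(\bar x,0,0)$ with $g(x^k)\le\delta^k$, an index set $I=\{j\mid g_j(x^k)=\delta_j^k\}$ that does not depend on $k$, subgradients $t^k\in\partial f(x^k)$ and $s_j^k\in\partial g_j(x^k)$, and multipliers $u_j^k\ge0$, $j\in I$, such that
\begin{equation}\label{eq:akkt}
\epsilon^k=t^k+\sum_{j\in I}u_j^ks_j^k .
\end{equation}
We call $(x^k,\delta^k,(s_j^k)_{j\in I})$ the \textit{constraint data} of the sequence.
\end{definition}

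A constant index set can always be obtained by passing to a subsequence. By continuity, $\bar x$ is feasible and $I\subseteq I(\bar x)$. Every local minimizer has an AKKT sequence with $\delta^k>0$ \cite[Theorem~3.4 and Remark~1]{KFZ}.

\begin{definition}\label{def:submfc}
\textit{SubMFC holds along} an AKKT sequence if
\[
0\notin\sum_{j\in I}v_j\partial g_j(\bar x)\qquad\text{for all nonzero } v\in\R^I \text{ with } v\ge0 .
\]
\end{definition}

In \cite{KFZ}, subMFC is said to hold at $\bar x$ if it holds along some AKKT sequence.

\section{The Subset Direction Condition}\label{sec:main}
We begin with three facts on finitely generated cones. Let $a=(a_j)_{j\in I}$ be a finite family in $\R^N$. For $\emptyset\ne J\subseteq I$, let $p_J(a)$ be the point of least norm in $\conv\{a_j\mid j\in J\}$, and put
\[
w_J(a)\coloneqq\begin{cases}p_J(a)/\norm{p_J(a)},&\text{if }p_J(a)\ne0,\\0,&\text{otherwise.}\end{cases}
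\]
If $p_J(a)\ne0$, then $-w_J(a)$ minimizes $\max_{j\in J}a_j^\top d$ over all unit vectors $d$. It is thus the best Mangasarian-Fromovitz direction for the subset $J$. The projection inequality gives
\begin{equation}\label{eq:proj}
p_J(a)^\top a_j\ge\norm{p_J(a)}^2\quad\forall j\in J,\qquad
w_J(a)^\top z\ge0\quad\forall z\in\cone\{a_j\mid j\in J\}.
\end{equation}
However degenerate the family is, these directions generate its cone with small coefficients.

\begin{lemma}\label{lem:chain}
Let $z=\sum_{j\in I}u_ja_j$ with $u\ge0$. Then there are $r\in\{0,\dots,N\}$, nonempty sets $I\supseteq J_1\supsetneq\dots\supsetneq J_r$ and numbers $\lambda_i$ with $0<\lambda_i\le\norm{u}_1\norm{p_{J_i}(a)}$ such that
\[
z=\sum_{i=1}^r\lambda_iw_{J_i}(a),\qquad w_{J_i}(a)^\top w_{J_l}(a)\ge0\quad\forall i,l,\qquad\sum_{i=1}^r\lambda_i^2\le\norm{z}^2 .
\]
\end{lemma}

\begin{proof}
Suppose that $\sum_jc_ja_j=0$ for some $c\ne0$ whose support is contained in that of $u$. After a change of sign we have $\sum_jc_j\ge0$, so $c$ has a positive entry. Replace $u$ by $u-\tau c$ with the largest $\tau$ that keeps this vector nonnegative. This preserves $z$, shrinks the support and does not increase $\norm{u}_1$. Repeating the step, we may assume that the vectors $a_j$ with $u_j>0$ are linearly independent.

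If $u=0$, take $r=0$. Otherwise let $J_1$ be the support of $u$, and write $p_{J_1}(a)=\sum_{j\in J_1}v_ja_j$ with $v\ge0$ and $\norm{v}_1=1$. This point is nonzero by linear independence. Put
\[
\alpha_1\coloneqq\min\{u_j/v_j\mid v_j>0\},\qquad\lambda_1\coloneqq\alpha_1\norm{p_{J_1}(a)}.
\]
The vector $u-\alpha_1v$ is nonnegative and represents $z-\lambda_1w_{J_1}(a)$. Its sum norm is $\norm{u}_1-\alpha_1$, and its support is a proper subset of $J_1$. We continue with this vector and reach zero after $r\le|J_1|\le N$ steps. This gives the representation of $z$ and the bounds on the $\lambda_i$.

For $l\ge i$, the vector $w_{J_l}(a)$ lies in $\cone\{a_j\mid j\in J_i\}$. Hence the inner products are nonnegative by \eqref{eq:proj}. Expanding $\norm{z}^2$ yields the last inequality.
\end{proof}

A sequence of families $a^k=(a_j^k)_{j\in I}$ is called \textit{settled} if, for each nonempty $J\subseteq I$, the vectors $w_J^k\coloneqq w_J(a^k)$ converge. The \textit{limit direction} $w_J$ is then zero or a unit vector. By compactness, every sequence has a settled subsequence. For $J\subseteq I$, let
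\[
C_J^k\coloneqq\cone\{a_j^k\mid j\in J\},\qquad C_J\coloneqq\cone\{w_{J'}\mid\emptyset\ne J'\subseteq J\}.
\]

\begin{proposition}\label{prop:limit}
For a settled sequence, $C_J^k\to C_J$ holds for every $J\subseteq I$.
\end{proposition}

\begin{proof}
Since $w_{J'}^k\in C_J^k$ for $\emptyset\neq J'\subseteq J$, each point of $C_J$ is a limit of points of $C_J^k$. Conversely, let $z^k\in C_J^k$ tend to $z$ along a subsequence. By Lemma~\ref{lem:chain},
\[
z^k=\sum_{\emptyset\ne J'\subseteq J}\lambda_{J'}^kw_{J'}^k\qquad\text{with}\quad0\le\lambda_{J'}^k\le\norm{z^k}.
\]
The coefficients converge along a further subsequence, and so $z\in C_J$.
\end{proof}

The next lemma is of Helly type. It shows that only small subsets matter when $C_I$ is compared with a given cone.

\begin{lemma}\label{lem:helly}
Consider a settled sequence and a convex cone $K\subseteq\R^N$. Let $J$ be minimal with respect to inclusion among the nonempty sets with $w_J\notin K$. Then $(a_j^k)_{j\in J}$ is linearly independent for all large $k$, and $K$ contains a linear subspace of dimension $|J|-1$.
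\end{lemma}

\begin{proof}
Put
\[
B\coloneqq\cone\{w_{J'}\mid\emptyset\ne J'\subsetneq J\},\qquad R^k\coloneqq\bigcup_{J'\subsetneq J}C_{J'}^k .
\]
The cone $B$ is closed and, by minimality, contained in $K$. In particular $w_J\notin B$. Proposition~\ref{prop:limit} shows that
\begin{equation}\label{eq:bd}
\text{every limit of points of $R^k$ along a subsequence belongs to $B$.}
\end{equation}
If $(a_j^k)_{j\in J}$ is linearly dependent, then Carath\'eodory's theorem gives $C_J^k=R^k$, so that $w_J^k\in R^k$. By \eqref{eq:bd}, this happens for finitely many $k$ only. For all other $k$, the span $V^k$ of these vectors has dimension $|J|$, and $R^k$ is the boundary of $C_J^k$ relative to $V^k$.

Pass to a subsequence along which the orthogonal projectors $P^k$ onto $V^k$ converge. This does not change the limit directions. The limit of $P^k$ is the orthogonal projector onto a subspace $V\supseteq C_J$ of dimension $|J|$. By separation in $V$, there is $d\in V$ with
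\[
d^\top w_J>0\qquad\text{and}\qquad d^\top b\le0\quad\forall b\in B .
\]
Let $z\in V$ satisfy $d^\top z>0$. The segment $[w_J,z]$ does not meet $B$. By \eqref{eq:bd}, the segment $[w_J^k,P^kz]\subseteq V^k$ does not meet $R^k$ for large $k$. It starts in $C_J^k$ and avoids the boundary of this cone, so $P^kz\in C_J^k$. Hence $z\in C_J$. Since $C_J$ is closed, this proves the first inclusion in
\[
\{z\in V\mid d^\top z\ge0\}\subseteq C_J\subseteq\{z\in V\mid w_J^\top z\ge0\}.
\]
The second follows from \eqref{eq:proj} in the limit. One of these half-spaces can contain the other only if $d$ is a positive multiple of $w_J$.

Consequently, $B$ is contained in $H\coloneqq\{z\in V\mid w_J^\top z=0\}$, and $H\subseteq C_J$. Any $z\in H$ can therefore be written as $z=b+\tau w_J$ with $b\in B$ and $\tau\ge0$. Multiplying by $w_J$ gives $\tau=0$. Thus $H=B\subseteq K$, and $\dim H=|J|-1$.
\end{proof}

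We now return to \eqref{P}. An AKKT sequence is called \textit{settled} if the sequence of families $a^k=(s_j^k)_{j\in I}$ is settled. We write $p_J^k\coloneqq p_J(a^k)$ and call a nonempty set $J\subseteq I$ \textit{critical} if $p_J^k\to0$ and $w_J\ne0$. The subgradients of a critical set are positively linearly independent at all late iterates, but lose this property in the limit.

\begin{definition}\label{def:subdc}
The \textit{Subset Direction Condition (subDC)} holds along a settled AKKT sequence at $\bar x$ if
\[
w_J\in K(\bar x)\qquad\text{for every critical set $J\subseteq I$ with $|J|\le\ell+1$.}
\]
\end{definition}

Like subMFC, this condition depends on the sequence only through its constraint data. If $K(\bar x)$ contains no line, it involves only single normalized subgradients.

\begin{lemma}\label{lem:crit}
Consider a settled AKKT sequence and $\emptyset\ne J\subseteq I$.
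\begin{enumerate}[label=(\alph*)]
\item If $J$ is not critical, then $w_J\in K(\bar x)$.
\item If $J$ is critical, then along a subsequence $s_j^k\to s_j\in\partial g_j(\bar x)$ for $j\in J$, with $0\in\conv\{s_j\mid j\in J\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p_J^k$ as a convex combination of the $s_j^k$. Every subsequence has a further subsequence along which the weights converge and $s_j^k\to s_j\in\partial g_j(\bar x)$. Along it, $p_J^k$ tends to some $p\in\conv\{s_j\mid j\in J\}\subseteq K(\bar x)$. This proves (b). In (a), the case $w_J=0$ is trivial. Otherwise $p_J^k\not\to0$, so we can arrange $p\ne0$, and $w_J=p/\norm{p}\in K(\bar x)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let a settled AKKT sequence of \eqref{P} at $\bar x$ be given.
\begin{enumerate}[label=(\alph*)]
\item There are $t\in\partial f(\bar x)$, $r\in\{0,\dots,n\}$, nonempty sets $I\supseteq J_1\supsetneq\dots\supsetneq J_r$ and $\lambda_1,\dots,\lambda_r>0$ such that
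\begin{equation}\label{eq:rule}
t+\sum_{i=1}^r\lambda_iw_{J_i}=0,\qquad\sum_{i=1}^r\lambda_i^2\le\norm{t}^2,
\end{equation}
and the $w_{J_i}$ are unit vectors with pairwise nonnegative inner products. If $w_{J_i}\in K(\bar x)$ for every critical $J_i$, then $\bar x$ is a KKT point. If $\{u^k\}$ is bounded, the sets can be chosen noncritical.
\item The following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item SubDC holds along the sequence.
\item $C_I\subseteq K(\bar x)$.
\item The point $\bar x$ is a KKT point for every locally Lipschitz continuous objective that has an AKKT sequence with the same constraint data.
\item Statement (iii) holds for linear objectives.
\end{enumerate}
In particular, subDC implies that $\bar x$ is a KKT point of \eqref{P}.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:akkt}, Lemma~\ref{lem:chain} applies to the bounded vectors $z^k\coloneqq\epsilon^k-t^k$. There are finitely many chains of subsets of $I$. Along a subsequence we therefore have one fixed chain with
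\[
\epsilon^k-t^k=\sum_i\lambda_i^kw_{J_i}^k,\qquad\sum_i(\lambda_i^k)^2\le\norm{\epsilon^k-t^k}^2,
\]
as well as $t^k\to t\in\partial f(\bar x)$ and $\lambda_i^k\to\lambda_i\ge0$. The $w_{J_i}^k$ are unit vectors with nonnegative inner products. Passing to the limit and deleting the sets with $\lambda_i=0$ gives \eqref{eq:rule}.

If the directions of the critical $J_i$ lie in $K(\bar x)$, then all $w_{J_i}$ do by Lemma~\ref{lem:crit}(a), and so $-t\in K(\bar x)$. If $\{u^k\}$ is bounded, then $\lambda_i^k\le\norm{u^k}_1\norm{p_{J_i}^k}$ and $\lambda_i>0$ exclude $p_{J_i}^k\to0$.

(b) Assume (i), and suppose that some limit direction is not in $K(\bar x)$. Choose a minimal set $J$ with $w_J\notin K(\bar x)$. It is critical by Lemma~\ref{lem:crit}(a), and $|J|-1\le\ell$ by Lemma~\ref{lem:helly}. This contradicts (i). Hence all generators of $C_I$ lie in the convex cone $K(\bar x)$, which is (ii).

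Assume (ii). The cone $C_I$ depends only on the constraint data. Applying (a) to an objective $\tilde f$ as in (iii) gives $t\in\partial\tilde f(\bar x)$ with $-t\in C_I\subseteq K(\bar x)$. Thus (iii) holds, and (iii) contains (iv).

Finally, assume (iv) and let $\emptyset\ne J\subseteq I$. Write $w_J^k=\sum_{j\in I}\tilde u_j^ks_j^k$ with $\tilde u^k\ge0$. For the objective $\tilde f(x)\coloneqq-w_J^\top x$, these multipliers satisfy \eqref{eq:akkt} with the residual $w_J^k-w_J\to0$. By (iv), $\bar x$ is a KKT point for $\tilde f$, that is, $w_J\in K(\bar x)$. This proves (i).
\end{proof}

Every AKKT sequence has a settled subsequence, so \eqref{eq:rule} is available at every local minimizer of \eqref{P}. The proof does not need $K(\bar x)$ to be closed, which matters for nonsmooth constraints.

\begin{example}\label{ex:cusp}
Minimize $x_1$ subject to $g_1(x)\coloneqq x_2-x_1^3\le0$ and $g_2(x)\coloneqq-x_2-x_1^3\le0$. An AKKT sequence at the minimizer $\bar x=0$ with $I=\{1,2\}$ is given by
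\[
x^k=(-1/k,0),\quad\delta^k=g(x^k),\quad s_{1,2}^k=(-3/k^2,\pm1),\quad u_1^k=u_2^k=k^2/6,\quad\epsilon^k=0 .
\]
The only critical set is $I$, with $p_I^k=(-3/k^2,0)$ and $w_I=(-1,0)$. The rule \eqref{eq:rule} holds with $r=1$ and $\lambda_1=1$, although $K(\bar x)=\{0\}\times\R$ and $\bar x$ is not a KKT point.

Now add $g_3(x)\coloneqq-x_1\le0$ with $\delta_3^k=2/k$. The set $I$ is unchanged, so subMFC still fails along the sequence. But $w_I=\nabla g_3(\bar x)\in K(\bar x)$, and subDC holds.
\end{example}

Appendix~\ref{app:ex} shows that $\ell+1$ cannot be replaced by $\ell$, and that it is not enough to test the minimal subsets that violate MFCQ.

\begin{remark}\label{rem:point}
If one asks only for the existence of a suitable sequence, subDC is equivalent to the KKT conditions. Indeed, a KKT point has a constant AKKT sequence, along which no set is critical. For continuously differentiable constraints, the same is true of subMFC. Choose a multiplier whose support $I$ has linearly independent gradients, and put $x^k=\bar x$, $\delta_j^k=0$ for $j\in I$ and $\delta_j^k=1/k$ otherwise. The substance of both conditions therefore lies in what they say about a \textit{given} sequence, such as one produced by a relaxation method. This is why Theorem~\ref{thm:main} is stated for a fixed sequence.
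\end{remark}

\section{Comparison to subMFC, constraint qualifications and calmness}\label{sec:comp}
Throughout this section, $\bar x$ is feasible for \eqref{P}. Statements about subDC refer to settled AKKT sequences at $\bar x$.

\subsection{SubMFC and quasinormality}
\textit{Quasinormality} at $\bar x$ means that there are no nonzero $v\ge0$ and $x^k\to\bar x$ such that $0\in\sum_{j\in I(\bar x)}v_j\partial g_j(\bar x)$ and $g_j(x^k)>0$ whenever $v_j>0$.

\begin{proposition}
Suppose that subMFC holds along the sequence, or that $\bar x$ is quasinormal and $\delta^k>0$. Then no set is critical, and subDC holds along the sequence.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:crit}(b), a critical set $J\subseteq I$ yields a nonzero $v\ge0$ with $0\in\sum_{j\in J}v_j\partial g_j(\bar x)$. This contradicts subMFC. If $\delta^k>0$, then $g_j(x^k)=\delta_j^k>0$ for $j\in J$, which contradicts quasinormality.
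\end{proof}

Hence Theorem~\ref{thm:main} contains \cite[Theorem~3.6]{KFZ}. Examples~\ref{ex:cusp} and~\ref{ex:bilevel} show that it is strictly stronger.

\subsection{Constant positive linear dependence}
We use the constant positive linear dependence condition (CPLD) as stated in \cite[Definition~4.2]{KFZ}. It requires the following for every nonempty $J\subseteq I(\bar x)$. If $\bar x\ne x^k\to\bar x$ and $\partial g_j(x^k)\ni s_j^k\to s_j$ with $0\in\conv\{s_j\mid j\in J\}$, then $(s_j^k)_{j\in J}$ is linearly dependent for large $k$.

At local minimizers, CPLD implies subMFC if the active subdifferentials are singletons \cite[Theorem~4.4]{KFZ}. This assumption cannot be dropped. For $f(x)=x$ and $g(x)=|x|$, CPLD holds vacuously at $0$. But every AKKT sequence has $I=\{1\}$, and $0\in\partial g(0)$. For subDC, no such assumption is needed.

\begin{proposition}
Under CPLD, subDC holds along every sequence with $x^k\ne\bar x$ for all $k$.
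\end{proposition}

\begin{proof}
Otherwise, let $J$ be minimal with $w_J\notin K(\bar x)$. By Lemma~\ref{lem:crit} and CPLD, $(s_j^k)_{j\in J}$ is linearly dependent for infinitely many $k$. This contradicts Lemma~\ref{lem:helly}.
\end{proof}

\subsection{Cone-continuity property}
\textit{CCP} holds at $\bar x$ if $x^k\to\bar x$ and $K(x^k)\ni z^k\to z$ imply $z\in K(\bar x)$. Since $w_J^k\in K(x^k)$, CCP implies subDC along every sequence. Conversely, the directions suffice to characterize CCP.

\begin{theorem}\label{thm:ccp}
For each $x$, let $E(x)$ be any set with $\cone E(x)=K(x)$. Then CCP holds at $\bar x$ if and only if, for all $x^k\to\bar x$ and all $a_1^k,\dots,a_{\ell+1}^k\in E(x^k)$, every accumulation point of $w_{\{1,\dots,\ell+1\}}(a^k)$ lies in $K(\bar x)$.

For continuously differentiable $g$, CCP is thus equivalent to the following: for each $J\subseteq I(\bar x)$ with $1\le|J|\le\ell+1$, all accumulation points of $w_J\bigl((\nabla g_j(x))_{j\in J}\bigr)$ as $x\to\bar x$ lie in $K(\bar x)$.
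\end{theorem}

\begin{proof}
The condition is necessary because the vectors in question belong to $K(x^k)$. For sufficiency, let $x^k\to\bar x$ and $K(x^k)\ni z^k\to z\ne0$. By Carath\'eodory's theorem, for large $k$ the point $z^k$ lies in the cone generated by $n$ elements of $E(x^k)$, with repetitions allowed. Pass to a settled subsequence of these families.

A subfamily with at most $\ell+1$ members can be extended to exactly $\ell+1$ members by repetition, without changing its convex hull. Its limit direction therefore lies in $K(\bar x)$. By Lemma~\ref{lem:helly}, all limit directions do. Proposition~\ref{prop:limit} now gives $z\in K(\bar x)$.

For the last statement, take $E(x)=\{\nabla g_j(x)\mid j\in I(\bar x)\}$ and pass to subsequences along which the chosen indices are constant.
\end{proof}

The number of subsets to be tested is polynomial in $q$ for fixed $\ell$, but it can be exponential otherwise. Unless $\mathrm{P}=\mathrm{NP}$, no exact test is polynomial in general.

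\begin{theorem}\label{thm:hard}
Consider polynomials $g_1,\dots,g_q$ of degree at most three that have rational coefficients and vanish at $\bar x=0$. Take the constraint data $x^k=e_1/k$, $\delta^k=g(x^k)$ and $s_j^k=\nabla g_j(x^k)$.
\begin{enumerate}[label=(\alph*)]
\item The validity of subDC does not depend on the choice of a settled subsequence. Deciding it is coNP-complete. For every fixed bound on $\ell$, it can be decided in polynomial time.
\item Deciding whether CCP holds at $\bar x$ is coNP-hard.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:hard}.

\subsection{Sequences with asymptotic complementarity}
Sharper sequential conditions supplement \eqref{eq:akkt} by a requirement of the form
\begin{equation}\label{eq:compl}
\sum_{j\in I}u_j^kc_j^k\to0
\end{equation}
with given weights $c_j^k\ge0$. For example, $c_j^k=|g_j(x^k)|$ gives the complementary AKKT condition of \cite{AMS}, whose associated CQ is studied in \cite{AMRS18}. This additional information can also be used exactly, and the bound on the subsets stays the same.

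\begin{theorem}\label{thm:weights}
Fix constraint data and weights such that the sequence of families $((s_j^k,c_j^k))_{j\in I}$ in $\R^{n+1}$ is settled, with limit directions $(\omega_J,\beta_J)\in\R^n\times\R$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\omega_J\in K(\bar x)$ whenever $1\le|J|\le\ell+1$ and $\beta_J=0$.
\item The point $\bar x$ is a KKT point for every locally Lipschitz continuous objective that has an AKKT sequence with these constraint data satisfying \eqref{eq:compl}.
\end{enumerate}
\end{theorem}

\begin{proof}
The set $\widetilde K\coloneqq(K(\bar x)\times\{0\})\cup(\R^n\times(0,\infty))$ is a convex cone whose largest subspace has dimension $\ell$. As $\beta_J\ge0$, statement (i) says that $(\omega_J,\beta_J)\in\widetilde K$ for $|J|\le\ell+1$. By Lemma~\ref{lem:helly}, all limit directions then lie in $\widetilde K$. For an objective as in (ii), a subsequence of
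\[
\sum_{j\in I}u_j^k(s_j^k,c_j^k)=\Bigl(\epsilon^k-t^k,\ \sum_{j\in I}u_j^kc_j^k\Bigr)
\]
tends to $(-t,0)$, where $t$ is a subgradient of the objective at $\bar x$. Proposition~\ref{prop:limit} gives $(-t,0)\in\widetilde K$, so $-t\in K(\bar x)$.

Conversely, let $\beta_J=0$. Choose $u^k\ge0$ with $\sum_{j\in I}u_j^k(s_j^k,c_j^k)\to(\omega_J,0)$. These multipliers satisfy \eqref{eq:compl} and form an AKKT sequence for the objective $-\omega_J^\top x$. Hence (ii) implies $\omega_J\in K(\bar x)$.
\end{proof}

\subsection{Calmness in the sense of Clarke}
If \eqref{P} is calm at a local minimizer $\bar x$ \cite[Definition~6.4.1]{Cla}, there is $\mu>0$ such that
\begin{equation}\label{eq:calm}
f(x)+\mu\norm{g(x)_+}\ge f(\bar x)\qquad\text{for all $x$ near $\bar x$.}
\end{equation}
The local error bound condition also implies \eqref{eq:calm}, because $f$ is locally Lipschitz continuous. The AKKT sequence constructed in \cite[Theorem~3.4]{KFZ} consists of minimizers $x^k$ of $f(x)+k\norm{g(x)_+}^2+\norm{x-\bar x}^2$ on a small ball around $\bar x$, with multipliers $u^k=2kg(x^k)_+$.

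\begin{proposition}
Under \eqref{eq:calm}, the rule \eqref{eq:rule} holds without critical sets along every settled subsequence of this penalty sequence. In particular, $\bar x$ is a KKT point, and subDC holds along some sequence.
\end{proposition}

\begin{proof}
For large $k$, the minimality of $x^k$ and \eqref{eq:calm} give the usual penalty estimate
\[
k\norm{g(x^k)_+}^2\le f(\bar x)-f(x^k)\le\mu\norm{g(x^k)_+}.
\]
Thus $\norm{u^k}\le2\mu$. Now apply Theorem~\ref{thm:main}(a) and Remark~\ref{rem:point}.
\end{proof}

\subsection{Summary of the comparisons}
The table collects the relations at a local minimizer. The last two entries in the middle column are due to \cite[Example~3.7 and Appendix~A]{KFZ}. In that example $K(\bar x)=\R^2$, so subDC holds along every sequence.
\begin{center}
\begin{tabular}{lll}
\hline
Assumption & subMFC at $\bar x$ & subDC holds along\\
\hline
subMFC along a sequence & holds & the same sequence\\
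quasinormality & holds & every sequence with $\delta^k>0$\\
CPLD & may fail & every sequence with $x^k\ne\bar x$\\
CCP & may fail & every sequence\\
error bound or calmness & may fail & some sequence\\
\hline
\end{tabular}
\end{center}

\section{Application to bilevel optimization problems}\label{sec:bilevel}
Consider the optimistic bilevel program
\[
\min_{x,y}F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\quad y\in S(x)\coloneqq\argmin_y\{\hat f(x,y)\mid\hat g(x,y)\le0\}.
\]
As in \cite{KFZ}, we assume that $S(x)\ne\emptyset$ for all $x$, and that the data and the lower-level value function $\varphi$ are locally Lipschitz continuous. With $h(x,y)\coloneqq\hat f(x,y)-\varphi(x)$, consider
\begin{equation}
\min_{x,y}F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\quad\hat g(x,y)\le0,\quad h(x,y)\le\gamma. \tag{V$_\gamma$}\label{V}
\end{equation}
Problem (V$_0$) is the value function reformulation, and $\gamma>0$ gives its relaxations. Let $\gamma_k\downarrow0$, and let KKT points of (V$_{\gamma_k}$) converge to $(\bar x,\bar y)$. A subsequence is then a settled AKKT sequence of (V$_0$) with $\epsilon^k=0$ and $\delta^k=(0,0,\gamma_k)$; cf.\ \cite[Proposition~5.5]{KFZ}. Theorem~\ref{thm:main} and Lemma~\ref{lem:crit}(b) give the following result.

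\begin{corollary}
For such a subsequence, $(\bar x,\bar y)$ satisfies the rule \eqref{eq:rule} for \textup{(V$_0$)}. It is a KKT point of \textup{(V$_0$)} if subDC holds along the subsequence. If the system $G\le0$, $\hat g\le0$ satisfies MFCQ at $(\bar x,\bar y)$, only subsets containing the constraint $h$ have to be tested.
\end{corollary}

The first assertion is informative even where the KKT conditions fail.

\begin{example}
Let $G$ and $\hat g$ be absent, let $F$ be continuously differentiable, and let $\hat f$ be twice continuously differentiable with uniformly positive definite $\nabla_{yy}^2\hat f$. Then $S(x)=\{y(x)\}$. With $\eta\coloneqq y-y(x)$, we have
\[
\nabla h(x,y)=\nabla\hat f(x,y)-\nabla\hat f(x,y(x))=A\eta+o(\norm{\eta})\qquad\text{as }(x,y)\to(\bar x,\bar y),
\]
where $A$ is the Jacobian of $\nabla\hat f$ with respect to $y$ at $(\bar x,\bar y)$. Since $A$ is injective, the limit direction of $h$ lies in its range. Hence \eqref{eq:rule} yields the classical adjoint equation $\nabla F(\bar x,\bar y)+A\nu=0$ for some $\nu$. The KKT conditions of (V$_0$) would demand $\nabla F(\bar x,\bar y)=0$. Related limits with unbounded multipliers are analyzed for gap function reformulations in \cite{BZZ}.
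\end{example}

\subsection{Comparison to LLVFR-subMFC and partial calmness}
The condition LLVFR-subMFC of \cite{KFZ} is subMFC applied to (V$_0$). Every feasible point of (V$_0$) minimizes $h$ subject to $\hat g\le0$, as observed in \cite{YZ}. By the Fritz John conditions for that problem, subMFC fails whenever $I$ contains $h$ and all active lower-level constraints. If no lower-level constraint is active, it can thus hold only by discarding the lower level. SubDC has no such restriction.

\begin{example}\label{ex:bilevel}
Let $x\in\R$, $y\in\R^2$ and $\rho\coloneqq y_1-x$. Let $G$ and $\hat g$ be absent, and put
\[
F(x,y)\coloneqq x^2-y_2,\qquad\hat f(x,y)\coloneqq\rho^2+\min\{(y_2)_+,\ \rho^2+y_2^2\}.
\]
Then $\varphi\equiv0$ and $S(x)=\{x\}\times(-\infty,0]$, and the origin solves (V$_0$). The function $h=\hat f$ is a continuous selection of $\rho^2$, $\rho^2+y_2$ and $2\rho^2+y_2^2$. It equals the first on $\{y_2<0\}$ and the second on $\{0<y_2<\rho^2\}$. Hence
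\[
\partial h(0)=[0,1]\,e_3,\qquad K(0)=[0,\infty)\,e_3,\qquad\ell=0 .
\]
\begin{enumerate}
\item For $\gamma\in(0,1)$, feasibility for \eqref{V} implies $y_2\le\sqrt\gamma$, so $(0,0,\sqrt\gamma)$ is a global solution. Near this point $h=2\rho^2+y_2^2$, and the gradient at the point is $2\sqrt\gamma\,e_3$. It is a KKT point with multiplier $1/(2\sqrt\gamma)$, which diverges as $\gamma\downarrow0$. The only limit direction is $e_3\in K(0)$. Thus subDC holds along these solutions.
\item SubMFC fails along every AKKT sequence at the origin. The choice $I=\emptyset$ is impossible because $\nabla F(0)\ne0$, and the remaining choice fails because $0\in\partial h(0)$.
\item At $(0,0,\tau)$ with $\tau\in(0,1)$, we have $F=-\tau$ and $h=\tau^2$. So \eqref{eq:calm} fails. As $h$ is the only constraint, this rules out both calmness and the partial calmness of \cite{YZ}.
\item The linear function $y_1-x$ vanishes on the feasible set, but its negative gradient is not in $K(0)$. Therefore no condition on the constraints alone that makes all local minimizers KKT points can hold at the origin. This excludes CCP, quasinormality and the error bound condition. The Guignard CQ fails as well: the feasible set is a closed convex cone that does not contain the linearized direction $e_1$.
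\end{enumerate}
\end{example}

\section{Final remarks}\label{sec:final}
The cones generated by the subgradients along a settled AKKT sequence converge to a polyhedral cone with one explicit generator for each subset of the constraints. This gives a multiplier rule without any qualification and turns the sufficient condition subMFC into an exact one.

Two limitations remain. Like subMFC, the test refers to the limit of the sequence and cannot be read off from finitely many iterates. It also relies on the convexity of $K(\bar x)$, so it does not decide KKT conditions stated with limiting subdifferentials of the constraints. Whether those admit a comparable finite test is left open.

\appendix
\section{Examples on the subsets that have to be tested}\label{app:ex}
In both examples, $\bar x=0$ and $\delta^k=g(x^k)$, so that $I$ contains all constraints. Such constraint data belong to an AKKT sequence for $f=0$.

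\begin{example}[The bound $\ell+1$ is sharp]
For $\ell\ge0$, consider in $\R^{\ell+1}$ the constraints
\[
g_j(x)\coloneqq x_j\quad(j=1,\dots,\ell),\qquad g_{\ell+1}(x)\coloneqq x_{\ell+1}^2-x_1-\dots-x_\ell,
\]
and let $x^k=e_{\ell+1}/k$. Then $K(0)=\R^\ell\times\{0\}$. Every proper subset of $I$ has linearly independent gradients at the origin and is therefore not critical. The gradients at $x^k$ add up to $2e_{\ell+1}/k$, so $e_{\ell+1}\in C_I\setminus K(0)$. Hence subDC fails, and the only set that reveals this has $\ell+1$ elements.
\end{example}

\begin{example}[Minimal subsets violating MFCQ do not suffice]
In $\R^4$, let
\[
g(x)\coloneqq(x_1+x_2x_4+x_3x_4^2,\ -x_1,\ -x_2,\ x_2),\qquad x^k=\tau e_4,\quad\tau=1/k .
\]
Then $K(0)$ is the span of $e_1$ and $e_2$. The minimal subsets violating MFCQ are $\{1,2\}$ and $\{3,4\}$. Both pass the test, since $w_{\{3,4\}}=0$ and
\[
p_{\{1,2\}}^k=\frac{(-\tau^2-\tau^4,\ 2\tau,\ 2\tau^2,\ 0)}{4+\tau^2+\tau^4},\qquad w_{\{1,2\}}=e_2 .
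\]
However, $s_1^k+s_2^k+\tau s_3^k=\tau^2e_3$. Thus $e_3\in C_I\setminus K(0)$, and subDC fails.
\end{example}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\subsection{Upper bounds}
For $\emptyset\ne J\subseteq I$, let $S_J(\tau)$ be the matrix with columns $\nabla g_j(\tau e_1)$, $j\in J$. Put $M_J\coloneqq S_J^\top S_J$ and $v_J\coloneqq\adj(M_J)\mathbf 1$, where $\mathbf 1$ is the vector of ones. Call $J$ \textit{admissible} at $\tau$ if $\det M_J(\tau)>0$ and $v_J(\tau)>0$. These are the linearly independent corrals of \cite{Wol}.

If $J$ is admissible, the convex combination $S_Jv_J/(\mathbf 1^\top v_J)$ has the same inner product with all columns. It therefore equals $p_J$, and it is nonzero. Conversely, let $p_J\ne0$, and choose a minimal $J'\subseteq J$ whose columns contain $p_J$ in their convex hull. These columns are affinely independent, their weights $v$ are positive, and $p_{J'}=p_J$. By \eqref{eq:proj}, they lie in the hyperplane $p_J^\top z=\norm{p_J}^2$, which misses the origin. So they are linearly independent and $M_{J'}v=\norm{p_J}^2\mathbf 1$. Hence $J'$ is admissible.

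The entries of $S_J$ and $v_J$, as well as $\det M_J$, are polynomials in $\tau$. Admissibility is thus constant for small $\tau>0$ and is determined by the nonzero coefficients of lowest order. If $J$ is admissible for small $\tau$, let $b_J$ be the nonzero coefficient vector of lowest order of $S_Jv_J$. Along any settled subsequence, $w_J=b_J/\norm{b_J}$ for these sets. For an arbitrary set $J$, the direction $w_J$ is zero or equals $w_{J'}$ for such a set $J'\subseteq J$.

By Theorem~\ref{thm:main}(b), subDC therefore holds if and only if $b_J\in K(0)$ for all admissible $J$, and it suffices to consider $|J|\le\ell+1$. This does not depend on the subsequence. For a given $J$, the polynomials can be computed in polynomial time by interpolation, and $b_J\in K(0)$ is a linear feasibility problem. A violating set is thus a certificate of failure, so the problem is in coNP. For bounded $\ell$, all relevant sets can be enumerated in polynomial time.

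\subsection{Hardness}
The construction encodes a polyhedral containment problem, in the spirit of \cite{FO}. It is NP-complete to decide whether a graph with vertices $1,\dots,m$ and edge set $\mathcal E$ has a cut with more than $c$ edges \cite{GJS}. Given such an instance, use the variables $x=(\xi,y_0,y,z)\in\R\times\R\times\R^m\times\R^{\mathcal E}$ and the constraints
\begin{gather}
\pm\xi\le0,\qquad\pm y_i-y_0\le0\quad(i=1,\dots,m),\notag\\
\pm\xi^2(y_i-y_j)-z_e\le0\quad(e=\{i,j\}\in\mathcal E),\label{eq:edge}\\
\sum_{e\in\mathcal E}z_e-2c\,\xi^2y_0\le0 .\label{eq:sum}
\end{gather}
The polar cone of $K(x)$ is $Q(\xi^2)$, where $Q(\theta)$ consists of all vectors $(0,\eta_0,\eta,\zeta)$ with
\[
|\eta_i|\le\eta_0\quad\forall i,\qquad\theta|\eta_i-\eta_j|\le\zeta_e\quad\forall e=\{i,j\}\in\mathcal E,\qquad\sum_e\zeta_e\le2c\,\theta\eta_0 .
\]
In particular, $Q(0)=\{(0,\eta_0,\eta,0)\mid|\eta_i|\le\eta_0\ \forall i\}$.

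Suppose first that every cut has at most $c$ edges, and let $d=(0,\eta_0,\eta,0)\in Q(0)$. A convex function attains its maximum over a cube at a vertex, so
\[
\sum_{\{i,j\}\in\mathcal E}|\eta_i-\eta_j|\le2c\,\eta_0 .
\]
Setting $\zeta_e\coloneqq\theta|\eta_i-\eta_j|$ therefore gives points of $Q(\theta)$ that tend to $d$ as $\theta\downarrow0$. Hence every limit $b$ of elements of $K(x)$ as $x\to0$ satisfies $b^\top d\le0$. Since $d\in Q(0)$ was arbitrary and $K(0)$ is closed, $b\in K(0)$. Thus CCP holds, and so does subDC.

Now suppose that $\sigma\in\{-1,1\}^m$ defines a cut with $c'>c$ edges. For each edge choose a sign $\kappa_e$ with $\kappa_e(\sigma_i-\sigma_j)=|\sigma_i-\sigma_j|$. Adding the constraint functions in \eqref{eq:edge} with these signs to the one in \eqref{eq:sum} gives
\[
\xi^2\Bigl(\sum_{e=\{i,j\}}\kappa_e(y_i-y_j)-2c\,y_0\Bigr).
\]
Its gradient at $x^k=e_1/k$ is $b/k^2$, where $b$ does not depend on $k$. So $b\in C_I^k=K(x^k)$ for all $k$. But $d\coloneqq(0,1,\sigma,0)$ lies in $Q(0)$ and satisfies $b^\top d=2(c'-c)>0$. Hence $b\notin K(0)$, and CCP fails. By Proposition~\ref{prop:limit} and Theorem~\ref{thm:main}(b), subDC fails as well.

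Each of the two conditions therefore holds exactly when the graph has no cut with more than $c$ edges. Both are thus coNP-hard to decide. \qed

\end{document}
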